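# Optimal sample sizes for learning discrete latent tree models with many observed states

Claude

*Autonomous unpublished manuscript*

We study exact structure recovery for discrete latent tree models with $n$ observed variables, each having at most $d$ states. Fix the number of latent states and two nondegeneracy constants. We prove that the minimax sample size for error probability $\eta$ is of order
$$\frac{d}{\sqrt n}+d^{4/5}\Big(\log\frac n\eta\Big)^{1/5}+\log\frac n\eta ,$$
and that a polynomial-time algorithm attains it. The marginal distributions are unknown and need not be close to uniform. The bound of Wang, Guo, Hao and Zhang is at least of order $d^4$, and accurate estimation of a joint probability matrix takes order $d$ samples. Our result shows that a large tree can be recovered when most states of each variable have never been observed.

For two-state latent variables on complete binary trees with edge correlation $\lambda$, we also determine the order of the coefficient of $d$. It decays exponentially with the depth if $2\lambda^4>1$, and it stays bounded away from zero if $2\lambda^4<1$.

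AMS 2000 subject classifications: Primary 62H05; secondary 62C20.

Keywords and phrases: Large alphabets, Latent variables, Minimax sample size, Structural learning.

## 1. INTRODUCTION

Observed variables in text data, such as words and phrases, often have more states than there are samples. This paper asks how many samples are needed to find a tree of latent variables behind such observations. Wang, Guo, Hao and Zhang [17] (2017) allowed observed variables to have more states than latent variables. Their Theorem 3.3 guarantees recovery with probability $1-\eta$ when
$$N>\frac{256\,d^2\big(1+\sqrt{\log(n^2d/\eta)}\big)^2}{\epsilon^2\sigma_{min}^2}.\tag{1.1}$$
Here $\epsilon$ is a threshold below the shortest distance between latent variables, and $\sigma_{min}$ is the least nonzero singular value of the observed probability matrices. Marginal matrices are included in this minimum, so the bound is at least of order $d^4\log(nd/\eta)$.

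Related guarantees fall into three groups. The first uses singular values of empirical pairwise matrices [2, 4, 9, 18]. The closest result is Theorem 1 of Anandkumar et al. [2] (2011). It involves only nearby pairs of leaves, and $d$ enters through singular values. For uniform marginals it asks for at least order $d\log(nd/\eta)$ samples. If one uninformative state carries half of the mass and the other states are equally likely, it asks for at least order $d^4$.

The second group estimates low-rank probability matrices and tensors [10, 11, 16]. Huang et al. [10] (2016) and Jain and Orlitsky [11] (2020) showed that order $d$ samples suffice for a matrix of fixed rank. By [10], order $d$ samples are needed even to distinguish rank one from rank two. The third group treats fixed alphabets and reduces the dependence on $n$ in the Kesten–Stigum regime $2\lambda^2>1$ [5, 15]. To our knowledge, no earlier work determines the minimax dependence on $d$ for structure recovery, or recovers a tree with uniform marginals from $o(d)$ samples.

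In this paper, we determine the joint dependence on $n$, $d$ and $\eta$ up to constant factors (Theorem 4.1). For example, if $n=d$ and $\eta$ is fixed, the optimal sample size is of order $d^{4/5}(\log d)^{1/5}$. Our algorithm pairs samples that share a state and pools these pairs over many leaves. It then estimates information distances without estimating the observed probability matrices.

Several tools are borrowed. Collision statistics come from distribution testing [7], as does the use of frequent states to mask rare ones in a lower bound [3]. Grothendieck's inequality was applied to sparse random graphs in [8], and our restriction to vectors with small coordinates follows the light-pair argument of [6]. Our second-moment calculations are related to those for block models [14]. Kong and Valiant [13] showed, in regression, that the strength of a dependence can be estimated before the dependence itself can be learned.

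Section 2 fixes the notation and assumptions. Section 3 presents two algorithms and their sample bounds. Section 4 gives the matching lower bound and the threshold for binary trees. Section 5 concludes, and the Appendices contain the proofs.

## 2. PRELIMINARIES

Let $T$ be a tree whose leaves form the set $V$ of $n\ge4$ observed variables and whose internal nodes are latent. The joint distribution is Markov on $T$. The neighbor of a leaf $x$ is denoted by $h_x$. As in [17], $P_{xy}$ is a joint probability matrix, $P_{xx}$ is the diagonal matrix of marginal probabilities, and $P_{x|y}$ is a conditional probability matrix with column sums one.

We write $\sigma_s(A)$ for the $s$-th largest singular value, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_1$ for the sum of absolute entries. Let $\|A\|_\square$ be the maximum of $f^TAg$ over sign vectors $f,g$.

When the latent variables have $r$ states, define, for latent $h,g$ and distinct leaves $x,y$,
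$$d_{hg}=-\log\frac{|\det P_{hg}|}{\sqrt{\det P_{hh}\det P_{gg}}},\qquad \tau_{xy}=\min_{\operatorname{rank}B<r}\|P_{xy}-B\|_1 .$$
The information distance $d_{hg}$ is additive along paths [4, 17]. The quantity $\tau_{xy}$ is the $\ell_1$ analogue of $\sigma_r(P_{xy})$, and $\tau_{xy}\ge\sigma_r(P_{xy})$. Unlike $\sigma_r$, it is unchanged when a state is randomly split into several states.

For $d\ge r\ge2$ and $\tau,\epsilon\in(0,1/2]$, let $\mathcal M(n,d,r,\tau,\epsilon)$ be the class of models satisfying the following conditions.

(A1) Every internal node has degree at least three.

(A2) Adjacent latent variables satisfy $d_{hg}\ge\epsilon$.

(A3) Latent variables have $r$ states, and observed variables have at most $d$ states.

(A4) Distinct leaves satisfy $\tau_{xy}\ge\tau$.

These are quantitative forms of the assumptions in [17]. Every model considered there with $r\ge 2$ belongs to such a class with $\tau=\sigma_{min}$.

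Throughout, $0<\eta\le1/20$ and $L=\log(n/\eta)$. The *minimax sample size* of a class is the least $N$ for which some estimator, given $N$ independent samples, returns the leaf-labelled tree with probability at least $1-\eta$ under every model in the class. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $r$ and may change between occurrences.

## 3. LEARNING THE TREE STRUCTURE WITH MANY OBSERVED STATES

We take $N$ even and divide the samples into two batches $J$ and $K$ of equal size.

### 3.1 Information distance up to leaf offsets

Each algorithm compresses every leaf to $r$ coordinates. Compression changes the information distances by one unknown offset per leaf, and these offsets cancel in the classical four-point test.

**Proposition 3.1.** *Suppose that there are real numbers $\alpha_x$ such that*
$$\big|\hat d_{xy}+\log|\det P_{h_xh_y}|-\alpha_x-\alpha_y\big|\le\epsilon/8\quad\text{for all }x\ne y.\tag{3.1}$$
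*Then, for distinct leaves, an edge separates $\{x,y\}$ from $\{z,w\}$ if and only if $\hat d_{xz}+\hat d_{yw}-\hat d_{xy}-\hat d_{zw}>\epsilon$. These tests determine $T$ in polynomial time.*

The proof is in Appendix A.1.

### 3.2 Structural learning algorithm based on pivoting

Alon and Naor [1] give a deterministic polynomial-time algorithm that finds, for any matrix $A$, sign vectors with $f^TAg\ge\|A\|_\square/C_0$, where $C_0$ is an absolute constant. We use it to choose pivots in Gaussian elimination.

**Algorithm 1** Structural Learning by Pivoting

*Input:* The samples, $r$ and $\epsilon$. *Output:* A tree.

1. For each ordered pair $x\ne y$, let $R_0$ be the empirical version of $P_{xy}$ on $J$. For $t=1,\dots,r$, find sign vectors with $p_t=f_t^TR_{t-1}g_t\ge\|R_{t-1}\|_\square/C_0$, and set $R_t=R_{t-1}-R_{t-1}g_tf_t^TR_{t-1}/p_t$. The score of the pair is $\min_tp_t$. If a pivot vanishes, stop with score zero.
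2. For each $x$, keep $F_x=(f_1,\dots,f_r)$ from a pair $(x,y)$ of largest score.
3. With $\hat P_{xy}$ computed on $K$, set $\hat d_{xy}=-\log|\det(F_x^T\hat P_{xy}F_y)|$ and apply Proposition 3.1.

**Theorem 3.1.** *Assume (A1)–(A4), and let $\tau_0=\min_x\max_{y\ne x}\tau_{xy}\ge\tau$. Algorithm 1 returns $T$ with probability at least $1-\eta$ if*
$$N\ge C\Big(\frac d{\tau_0^2}+\frac L{\tau^2\epsilon^2}\Big).$$

The proof is in Appendix A.2. For fixed $r$, this bound is never larger in order than (1.1). Linear dependence on $d$ is to be expected from [10, 11]. We need this theorem when there are too few leaves for the next algorithm.

### 3.3 Structural learning algorithm based on collisions

The second algorithm works with vectors indexed by samples. It has two tuning parameters $\beta,\kappa\in(0,1]$, where $\beta\ge\tau$ satisfies
$$\|P_{xh_x}v\|_1\ge\beta\|v\|_\infty\quad\text{for all }x\in V,\ v\in\mathbb R^r.\tag{3.2}$$
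Lemma A.2 shows that $\beta=\tau$ is always valid. Put
$$\gamma=\frac{\beta^2N}{6r(d+N)},\qquad \ell=\frac{\gamma\kappa^2}8,\qquad \mu=\frac{12}{\beta\ell N}.$$
For a symmetric matrix $E$ indexed by $J$, define
$$\|E\|_*=\max\{|\operatorname{tr}(QE)|:\ Q\succeq0,\ \operatorname{tr}Q\le1,\ Q_{ii}\le\mu\text{ for all }i\}.$$
Vectors and matrices indexed by one batch are extended by zeros when needed.

**Algorithm 2** Structural Learning by Collisions

*Input:* The samples, $r,d,\epsilon,\beta$ and $\kappa$. *Output:* A tree.

1. For each leaf $x$ and state $a$, put the samples with $x=a$ in an independent uniformly random order. Match the first with the second, the third with the fourth, and so on. Let $M_x$ be the $N\times N$ adjacency matrix of the resulting matching.
2. Split $V$ into sets $V_1,V_2$ whose sizes differ by at most one. For $j=1,2$, let $A_j=|V_j|^{-1}\sum_{x\in V_j}(M_x)_{JJ}$. Minimize $\|A_j-W\|_*$, to within $\ell/3$, over $W\succeq0$ with all $W_{ii}\le2/(\beta N)$. Let $\Gamma_j$ be the spectral projection of $W$ for the eigenvalues above $\ell$.
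3. For $j=1,2$ and $y\notin V_j$, let the columns of $Z_y$ be orthonormal eigenvectors for the $r$ largest eigenvalues of $\Gamma_jM_y\Gamma_j$. Let $Y_y$ consist of the rows of $M_yZ_y$ indexed by $K$.
4. Set $\hat d_{xy}=-\log|\det(Y_x^TY_y)|$ and apply Proposition 3.1.

Step 2 is a semidefinite program, so the algorithm runs in polynomial time.

**Theorem 3.2.** *Assume (A1)–(A4), and let $\Lambda=\tau^{-19}\epsilon^{-2}L$. Use Algorithm 2 with $\beta=\tau$ and $\kappa=\tau/(3r)$ if $n\ge C\tau^{-9}$, and use Algorithm 1 otherwise. The output is $T$ with probability at least $1-\eta$ if*
$$N\ge C\Big(\tau^{-7}\frac d{\sqrt n}+d^{4/5}\Lambda^{1/5}+\Lambda\Big).\tag{3.3}$$

The proof is in Appendix A.3. Informally, when $N<d$, each matching carries a signal of order at least $N/d$. Averaging over leaves reduces the noise to $n^{-1/2}$, which explains the first term. Step 4 multiplies two such signals and has noise $\sqrt{L/N}$, which explains the second.

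## 4. OPTIMALITY OF THE SAMPLE SIZE

### 4.1 The minimax sample size

Our main theorem states that all three terms of (3.3) are necessary, whatever the running time.

**Theorem 4.1.** *Fix $r\ge2$, $0<\tau\le1/(576r)$ and $0<\epsilon\le1/2$. For all $n\ge4$, $d\ge r$ and $0<\eta\le1/20$, the minimax sample size $N^*$ of $\mathcal M(n,d,r,\tau,\epsilon)$ satisfies*
$$c(r)\le\frac{N^*}{d/\sqrt n+d^{4/5}L^{1/5}+L}\le C(r,\tau,\epsilon).$$

The upper bound is Theorem 3.2. The lower bound is proved in Appendix B.1.

### 4.2 Case with two-state latent variables on binary trees

Theorem 3.2 applies to every tree, but fixed values of $\tau$ and $\epsilon$ bound the diameter. We now give a sharp result for deep trees.

Let $\mathcal B(\Delta,\lambda,d)$ be the following class, where $\Delta\ge2$ and $0<\lambda<1$. All internal nodes have degree three. The $n=3\cdot2^{\Delta-1}$ leaves lie $\Delta$ edges from a root and are labelled arbitrarily. Latent variables are uniform on two states, and adjacent ones have correlation $\lambda$. Leaves have at most $d$ states and satisfy (3.2) with $\beta=1/12$.

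**Theorem 4.2.** *Suppose that $2\lambda^4\ne1$. For all $\Delta$, $\eta$ and $d\ge d_0(\Delta,\lambda,\eta)$, the minimax sample size $N^*$ of $\mathcal B(\Delta,\lambda,d)$ satisfies*
$$c(\lambda)\le\frac{N^*}{d\,\min\{1,(2\lambda^4)^{-\Delta/2}\}}\le C(\lambda).$$

The proof is in Appendix B.2. The threshold differs from the Kesten–Stigum threshold $2\lambda^2=1$. Informally, a collision compares two samples, and the product of two independent $\pm1$ copies of the latent process has edge correlation $\lambda^2$.

## 5. CONCLUSION

We determined how the minimax sample size for structure recovery depends on the number of leaves, the number of observed states and the error probability. We also located the edge correlation above which a deep binary tree can be learned from a vanishing number of samples per state. We do not claim that the dependence on $r$, $\tau$ and $\epsilon$ in (3.3) is optimal. The critical case $2\lambda^4=1$ remains open.

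## APPENDIX A. PROOFS IN SECTION 3

We use the following consequence of Weyl's inequality for a nonsingular $r\times r$ matrix $B$:
$$\|E\|\le c\epsilon\,\sigma_r(B)\ \Longrightarrow\ \big|\log|\det(B+E)|-\log|\det B|\big|\le\epsilon/16.\tag{A.1}$$

### A.1 Proof of Proposition 3.1

The offsets and marginal determinants cancel. The test statistic is therefore within $\epsilon/2$ of $d_{h_xh_z}+d_{h_yh_w}-d_{h_xh_y}-d_{h_zh_w}$. By additivity and (A2), this is at least $2\epsilon$ if an edge separates the two pairs, and at most zero otherwise.

Root $T$ at a leaf $w$. The leaves below the last common ancestor of $x$ and $y$ are $x$, $y$ and those $z$ for which the test fails. By (A1), these sets determine $T$. □

### A.2 Proof of Theorem 3.1

Let $\mathcal R_x$ be the column space of $P_{xh_x}$, which has dimension $r$.

**Lemma A.1.** *For $z=x,y$, let $U_z$ have $r$ columns in $\mathcal R_z$, with $\|U_z\|_1\le C$ and $F_z^TU_z=I$. Then $\sigma_r(F_x^TP_{xy}F_y)\ge c\tau_{xy}$.*

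*Proof.* The map $U_zF_z^T$ is the identity on $\mathcal R_z$. Hence $P_{xy}=U_xBU_y^T$ with $B=F_x^TP_{xy}F_y$. Deleting the last singular component of $B$ lowers the rank and changes $P_{xy}$ by at most $C^2\sigma_r(B)$ in $\|\cdot\|_1$. □

By Auerbach's lemma, $(\mathcal R_z,\|\cdot\|_1)$ has a basis of unit vectors whose dual functionals have norm one. By the Hahn–Banach theorem, these functionals are represented by vectors with entries in $[-1,1]$. Lemma A.1 with these choices gives
$$\|P_{xy}-B\|_\square\ge c\tau_{xy}\quad\text{whenever }\operatorname{rank}B<r.$$

Apply Hoeffding's inequality and a union bound over at most $n^24^d$ choices of leaves and signs. With probability at least $1-\eta/2$, every pair satisfies
$$\|R_0-P_{xy}\|_\square\le\delta:=C\sqrt{(d+L)/N}.$$
The constant in the theorem makes $\delta/\tau_0$ as small as required. Since $R_0-R_{t-1}$ has rank less than $r$, each pair with $\tau_{xy}\ge\tau_0$ has score at least $c\tau_0$. The pair selected for $x$ therefore has such a score.

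For that pair, let $U$, $U'$ and $G$ have columns $R_{t-1}g_t/p_t$, $R_{t-1}^Tf_t/p_t$ and $g_t$, respectively. The columns of $U$ and $U'$ have $\ell_1$ norm at most $C_0$. We have $f_s^TR_t=0$ and $R_tg_s=0$ for $s\le t$. Thus $F_x^TU$ and $U'^TG$ are triangular with unit diagonal and bounded entries, and their inverses have norm at most $C$.

Moreover, $R_0G=U\operatorname{diag}(p_t)U'^TG$. Consequently
$$\tilde U=P_{xy}G(U'^TG)^{-1}\operatorname{diag}(p_t)^{-1}$$
has columns in $\mathcal R_x$ and satisfies $\|\tilde U-U\|_1\le C\delta/\tau_0$. So $U_x=\tilde U(F_x^T\tilde U)^{-1}$ meets the conditions of Lemma A.1.

It follows that $\sigma_r(F_x^TP_{xy}F_y)\ge c\tau$ for all pairs of leaves. Given $J$, Hoeffding's inequality on $K$ shows that all these matrices are estimated within $C\sqrt{L/N}$, with probability at least $1-\eta/2$. Finally,
$$F_x^TP_{xy}F_y=(F_x^TP_{x|h_x})P_{h_xh_y}(F_y^TP_{y|h_y})^T,$$
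so (A.1) gives (3.1). □

### A.3 Proof of Theorem 3.2

We begin with two consequences of (A4).

**Lemma A.2.** *For distinct leaves, $\sigma_r(P_{h_xh_y})\ge\tau/r$. Also, (3.2) holds with $\beta=\tau$.*

*Proof.* Deleting the last singular component of $P_{h_xh_y}$ changes it by at most $r\sigma_r(P_{h_xh_y})$ in $\|\cdot\|_1$. Multiplication by $P_{x|h_x}$ on the left and $P_{y|h_y}^T$ on the right does not increase this norm. This proves the first claim.

For the second, suppose $v_s=1=\|v\|_\infty$. The matrix $P_{xh_x}(I-ve_s^T)P_{y|h_x}^T$ has rank less than $r$, and its $\ell_1$ distance from $P_{xy}$ is $\|P_{xh_x}v\|_1$. □

The next four lemmas allow any $\beta\ge\tau$ satisfying (3.2). We assume that $\ell\le\gamma$, that $\mu=12/(\beta\ell N)$, and that
$$N\ge\frac{CL}{\beta\tau^2\epsilon^2\ell^4}.\tag{A.2}$$
"With high probability" means with failure probability at most $\eta/10$.

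Let $\mathcal H$ denote all latent states in all samples. The *blocks* of a latent variable are the sets of samples on which it takes a given value. Let $H_x$ be the $N\times r$ indicator matrix of the blocks of $h_x$. Let $\Pi_x$ be the orthogonal projection onto its column space, and put $\bar M_x=\Pi_xM_x\Pi_x$.

By Hoeffding's inequality, with high probability the empirical versions of all $P_{h_xh_y}$ on each batch are within $c\epsilon\tau$ of the truth, including those with $x=y$. We work on this event, which depends only on $\mathcal H$.

By (3.2), each state of $h_x$ has probability at least $\beta$. So every block has at least $\beta N/4$ samples in each batch, and these two counts are within a factor of three. In particular,
$$(\Pi_x)_{ii}\le\frac2{\beta N},\qquad \|f_J\|,\|f_K\|\ge\frac{\|f\|}2\quad\text{for }f\in\operatorname{range}\Pi_x.\tag{A.3}$$

**Lemma A.3.** *With high probability, $\gamma\Pi_x\preceq\bar M_x\preceq\Pi_x$ for all $x$.*

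*Proof.* The upper bound follows from $\|M_x\|\le1$. For the lower bound, we compute without conditioning on $\mathcal H$.

Let $p_a=Pr(x=a)$, let $N_a$ be the count of state $a$, and let $q_a$ be the probability vector of $h_x$ given $x=a$. Given the observations of $x$ and the matching, each entry of $B=H_x^TM_xH_x$ is a sum of at most $N/2$ independent bounded terms. The conditional mean of $B$ is $\sum_a2\lfloor N_a/2\rfloor q_aq_a^T$. Changing one observation changes each entry of this mean by at most two. The inequalities of Hoeffding and McDiarmid now give $\|B-EB\|\le C\sqrt{NL}\le\gamma N$ for all $x$, with high probability.

Next,
$$E\,2\lfloor N_a/2\rfloor\ge\tfrac23E[N_a\mathbb I(N_a\ge2)]=\tfrac23Np_a\big(1-(1-p_a)^{N-1}\big)\ge\frac{2N^2p_a^2}{3(2+Np_a)}.$$
Since $p_aq_a^Tv=(P_{xh_x}v)_a$, the Cauchy–Schwarz inequality and (3.2) yield
$$v^T(EB)v\ge\frac{2N^2\|P_{xh_x}v\|_1^2}{3(2d+N)}\ge2\gamma N\|v\|^2.$$
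Hence $v^TBv\ge\gamma N\|v\|^2\ge\gamma\|H_xv\|^2$. □

Let $\mathcal K=\{u:\|u\|\le1,\ \|u\|_\infty^2\le\mu\}$.

**Lemma A.4.** *Partition an index set into blocks of size at least $\beta N/4\ge2$. Let $\Pi$ project onto block-constant vectors, and let $\Sigma$ be a uniform block-preserving permutation matrix. Fix a matching matrix $M$ and $u,v\in\mathcal K$. Consider the variables*
$$u^T(\Sigma-\Pi)v\qquad\text{and}\qquad u^T(\Sigma M\Sigma^T-E\,\Sigma M\Sigma^T)v.$$
*An average of $m$ independent variables of these forms, possibly with different partitions, matchings and vectors, has absolute value at most*
$$C\Big(\sqrt{\frac t{\beta Nm}}+\frac{\mu t}m\Big)$$
*with probability at least $1-2e^{-t}$. Moreover, $\|E\,\Sigma M\Sigma^T-\Pi M\Pi\|\le8/(\beta N)$.*

*Proof.* We use three facts from [12]. A uniformly permuted list is negatively associated. Negative association is preserved by independent unions and by nondecreasing functions of disjoint subfamilies. The moment generating function of a negatively associated sum is at most the product of those of its terms.

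For $u,v\ge0$, the terms $u_i(\Sigma v)_i$ are negatively associated and lie in $[0,\mu]$. Their second moments sum to at most $4/(\beta N)$.

For $u\ge0$, the terms $(\Sigma^Tu)_i(\Sigma^Tu)_j$, over matched pairs $\{i,j\}$, are also negatively associated and lie in $[0,\mu]$. Let block $s$ have size $n_s$, and let $a_s$ be the squared norm of $u$ on it. A pair joining blocks $s$ and $s'$ has second moment at most $2a_sa_{s'}/(n_sn_{s'})$, and there are at most $n_s$ such pairs. So the second moments sum to at most $8/(\beta N)$.

In both cases the centered sum $X$ satisfies
$$Ee^{zX}\le\exp\{Cz^2/(\beta N)\}\quad\text{for }|z|\le c/\mu.$$
By splitting vectors into positive and negative parts and polarizing, each variable in the lemma is a bounded linear combination of boundedly many such sums. Hölder's inequality extends the estimate to it, and Chernoff's method gives the tail bound.

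Finally, $E\,\Sigma M\Sigma^T-\Pi M\Pi$ is block diagonal. On block $s$ it equals $-b_s(I-\Pi)/(n_s(n_s-1))$, where $b_s\le n_s$ is twice the number of pairs inside that block. □

Given $\mathcal H$, the matrices $M_x$ are independent. The law of each is invariant under conjugation by permutations preserving the blocks of $h_x$, and such conjugation fixes $\bar M_x$. Lemma A.4 therefore applies to $u^T(M_x-\bar M_x)v$, with an additional error $8/(\beta N)$.

**Lemma A.5.** *Suppose also that $\ell=\gamma\kappa^2/8$ and $\beta\ell^2n\ge C$. With high probability, the following holds for $j=1,2$. We have $(\Gamma_j)_{ii}\le\mu$, and every unit vector $f$ on $J$ with $\|f\|_\infty^2\le4/(\beta N)$ satisfies*
$$\frac1{|V_j|}\sum_{x\in V_j}\|\Pi_x(f-\Gamma_jf)\|^2\le\frac{\kappa^2}4.\tag{A.4}$$

*Proof.* Let $\bar A=|V_j|^{-1}\sum_{x\in V_j}(\bar M_x)_{JJ}$. The symmetric convex body $\mathcal K\cap\mathbb R^J$ has a $1/4$-net of size at most $9^{N/2}$ in its own norm. The supremum of a bilinear form over this body is at most twice its maximum over the net. Lemma A.4 with $t=CN$ gives
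$$\sup_{u,v\in\mathcal K}|u^T(A_j-\bar A)v|\le C\Big(\frac1{\sqrt{\beta n}}+\frac1{\beta\ell n}+\frac1{\beta N}\Big)\le\frac\ell6.\tag{A.5}$$

Grothendieck's inequality states that $|\sum B_{ii'}\langle\xi_i,\xi_{i'}\rangle|\le2\|B\|_\square$ for unit vectors $\xi_i$. For a matrix $Q$ in the definition of $\|\cdot\|_*$, apply it to $B_{ii'}=\sqrt{Q_{ii}Q_{i'i'}}\,(A_j-\bar A)_{ii'}$. Every vector $(\pm\sqrt{Q_{ii}})_i$ belongs to $\mathcal K$, so $\|A_j-\bar A\|_*\le\ell/3$.

By (A.3) and Lemma A.3, $\bar A$ is feasible in Step 2. Hence $\|W-\bar A\|_*\le\ell$. Since $\Gamma_j\preceq W/\ell$, we have $(\Gamma_j)_{ii}\le2/(\beta\ell N)$. It follows that $g=f-\Gamma_jf$ belongs to $\mathcal K$. Therefore
$$\frac\gamma{|V_j|}\sum_{x\in V_j}\|\Pi_xg\|^2\le g^T\bar Ag\le g^TWg+\ell\le2\ell=\frac{\gamma\kappa^2}4.\qquad\square$$

Call an orthogonal projection $\Gamma_j$ on $\mathbb R^J$ *$\ell$-informative* if its diagonal entries are at most $12/(\beta\ell N)$ and
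$$\gamma\|\Gamma_jf\|^2\ge2\ell\|f\|^2$$
whenever $y\notin V_j$ and $f\in\mathbb R^J$ is constant on the blocks of $h_y$.

**Lemma A.6.** *Suppose that $\Gamma_j$ depends only on the observations of $V_j$ outside $K$, the matrices $(M_x)_{JJ}$ for $x\in V_j$, and independent randomness. With high probability, if both projections are $\ell$-informative, then Steps 3 and 4 return $T$.*

*Proof.* Fix $y\notin V_j$ and write $\Gamma=\Gamma_j$. Let $\Pi_y'$ project onto the vectors on $K$ that are constant on the blocks of $h_y$.

The space $\operatorname{range}\Gamma\oplus\operatorname{range}\Pi_y'$ has dimension at most $C/(\beta\ell)$, and its unit vectors lie in $\mathcal K$. Given $\mathcal H$, this space is independent of $M_y$. Apply Lemma A.4 to a net of its unit sphere, with $m=1$ and $t=C(1/(\beta\ell)+L)$. By (A.2), with high probability all $y$ satisfy
$$\|\Gamma(M_y-\bar M_y)\Gamma\|\le\ell/16,\qquad\|\Pi_y'(M_y-\bar M_y)\Gamma\|\le\ell/16.$$

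By (A.3) and informativeness, the $r$-th eigenvalue of $\gamma\Gamma\Pi_y\Gamma$ is at least $\ell/2$. The same then holds for $\Gamma\bar M_y\Gamma$. So every unit vector $z$ in the span of $Z_y$ lies in the range of $\Gamma$ and satisfies $z^T\bar M_yz\ge\ell/2-\ell/8\ge\ell/4$. By (A.3), $\|\Pi_y'\bar M_yz\|\ge\ell/8$. Thus $\sigma_r(\Pi_y'Y_y)\ge\ell/16$.

Write $\Pi_y'Y_y=\sqrt{2/N}\,(H_y)_KG_y$, where $G_y$ is $r\times r$. Then $\sigma_r(G_y)\ge\ell/16$. With $\hat P_{h_xh_y}$ computed on $K$,
$$(\Pi_x'Y_x)^T\Pi_y'Y_y=G_x^T\hat P_{h_xh_y}G_y,\tag{A.6}$$
and the smallest singular value of this matrix is at least $c\tau\ell^2$.

It remains to compare (A.6) with $Y_x^TY_y$. For this estimate, condition only on $\mathcal H$, the observations outside $K$, the randomness used for the projections, and all $(M_z)_{JJ}$. This fixes every $Z_z$. The matrices $Y_z$ are then independent, and their columns lie in $\mathcal K$. The law of $Y_z$ is invariant under permutations of $K$ preserving the blocks of $h_z$, because these permutations do not change $(M_z)_{JJ}$.

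Apply the first form in Lemma A.4 to each entry of the two terms in
$$Y_x^TY_y-(\Pi_x'Y_x)^T\Pi_y'Y_y=Y_x^T(I-\Pi_y')Y_y+\big((I-\Pi_x')Y_x\big)^T\Pi_y'Y_y.$$
With high probability, this difference has norm at most $C(\sqrt{L/(\beta N)}+\mu L)$ for all $x\ne y$. By (A.2), that is at most $c\epsilon\tau\ell^2$. Two applications of (A.1) give (3.1) with $\alpha_x=-\log|\det G_x|$. □

We can now prove Theorem 3.2. If $n<C\tau^{-9}$, then $d/\tau^2\le C\tau^{-7}d/\sqrt n$, and Theorem 3.1 applies.

Otherwise, note that $\ell\ge c\tau^4\min\{1,N/d\}$. The hypotheses then imply both (A.2) and $\beta\ell^2n\ge C$. Let $f=(H_yv)_J$ be a unit vector, where $y\notin V_j$. Then $\|v\|^2\ge2/N$ and $\|f\|_\infty^2\le4/(\beta N)$. For $x\in V_j$, with $\hat P$ computed on $J$,
$$\|\Pi_xf\|\ge\frac{\|H_x^Tf\|}{\sqrt N}=\frac{\sqrt N}2\|\hat P_{h_xh_y}v\|\ge\frac{\sigma_r(\hat P_{h_xh_y})}{\sqrt2}.\tag{A.7}$$
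By Lemma A.2, this is at least $\kappa$. Now (A.4) and the triangle inequality give
$$\|\Gamma_jf\|\ge\Big(\frac1{|V_j|}\sum_{x\in V_j}\|\Pi_x\Gamma_jf\|^2\Big)^{1/2}\ge\frac\kappa2.$$
So both projections are $\ell$-informative, and Lemma A.6 applies. The failure probabilities sum to less than $\eta$. □

## APPENDIX B. PROOFS IN SECTION 4

### B.1 Proof of Theorem 4.1

**The trees.** Latent states lie in $\mathbb Z_r$. Let $\nu_p$ be the mixture of a point mass at zero, with weight $p$, and the uniform law. Every leaf $x$ receives an intermediate label $\zeta_x\in\mathbb Z_r$, from which its observation is generated.

The tree $T_0$ is a star with uniform center $g$. Its labels are $\zeta_x=g+\xi_x$, with independent $\xi_x\sim\nu_{1/4}$. Fix $m=\lfloor n/2\rfloor$ disjoint pairs of leaves. In $T_j$, the $j$-th pair is attached to a new neighbor $h$ of $g$. The variable $h$ is obtained from $g$, and the two labels from $h$, by adding independent $\nu_{1/2}$ variables.

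In every tree, each $\xi_x=\zeta_x-g$ has law $\nu_{1/4}$. Also $d_{gh}=(r-1)\log2>\epsilon$ and $\sigma_r(P_{\zeta_x\zeta_y})\ge1/(16r)$.

Let $\mathbb P_j$ be the law of the data under $T_j$. Suppose that an estimator errs with probability at most $2\eta$ under each $\mathbb P_j$. Some $T_j$ with $j\ge1$ is returned with $\mathbb P_0$-probability at most $2\eta/m$. By the Cauchy–Schwarz inequality,
$$1+\chi^2(\mathbb P_j\|\mathbb P_0)\ge\frac{(1-2\eta)^2m}{2\eta}\ge\frac n{8\eta}.\tag{B.1}$$

**The term $L$.** Let $x=\zeta_x$, and reveal $g$ as well. For one sample, $1+\chi^2=\sum_{a,b}p(a,b)^2/(p(a)p(b))\le r$, where $p$ is the law of the two noise variables of the $j$-th pair. Thus $r^N\ge n/(8\eta)$, and $N^*\ge cL$.

Put $R=\max\{d/\sqrt n,\ d^{4/5}L^{1/5}\}$. Choose a small constant $c_1$ and then a large constant $C_1$. We may assume $R\ge C_1L$, which implies $R\le d$. Since samples can be discarded, it suffices to rule out $N=\lfloor c_1R\rfloor\ge10L$. In the lower-bound arguments, we write $D=\lfloor d/r\rfloor$ and $\gamma=N/D$. Thus $\gamma\le2rc_1$.

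**A prior on the observations.** The states of a leaf are pairs $(a,b)\in\{1,\dots,D\}\times\mathbb Z_r$. Independently for each leaf and each index $a$, declare $a$ *heavy* with probability $\gamma$ and *light* otherwise. Give it weight $w_a=1/\gamma$ or $w_a=1$ accordingly, and give it an independent uniform shift in $\mathbb Z_r$. These choices are model parameters.

To generate an observation, draw $a$ with probability $w_a/w$, where $w=\sum_aw_a$. If $a$ is light, let $b$ be $\zeta_x$ plus the shift of $a$. If $a$ is heavy, let $b$ be fresh uniform noise. Since $w\ge D$, every index has probability at most $1/N$.

Except with probability $ne^{-N/3}$, every leaf has at most $2N$ heavy indices. Its light indices then have total probability at least $1/6$. Delete the heavy states, undo the shifts and merge the indices. This operation increases neither rank nor $\ell_1$ distance, so $\tau_{xy}\ge1/(36\cdot16r)$. The model therefore belongs to the class.

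For each leaf, we also reveal an auxiliary variable $t$. Given the weights, it is independent of everything else and has the Gamma law with shape $N$ and rate $w$. Call $t$ and the $N$ observed indices the *side information*. It is independent of the labels $\zeta$ and independent across leaves.

If index $a$ occurs $N_a$ times, the likelihood of the weights given the side information is proportional to $\prod_aw_a^{N_a}e^{-tw_a}$. So the weights are conditionally independent. When $t\le2\gamma$, the posterior odds that $a$ is light are at most $e^2\gamma^{N_a-1}$.

We have $Pr(t>2\gamma)\le(2/e)^N$. When $t>2\gamma$, replace all values $b$ of that leaf by independent uniform noise. An estimator that is valid on the class errs in this modified experiment with probability at most
$$\eta+ne^{-N/3}+n(2/e)^N\le2\eta.$$

Call the set of samples sharing an index at a leaf a *cell*. Given the side information and the labels, the vectors $b_B$ are independent over all cells $B$. Their densities relative to the uniform law are
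$$1-q_B+q_B\,r^{|B|-1}\,\mathbb I(b_B-\zeta_B\text{ is constant}),\qquad0\le q_B\le(8\gamma)^{|B|-1}.\tag{B.2}$$
For a singleton the density is one, and we set $q_B=0$.

**The term $d/\sqrt n$.** Suppose that $R=d/\sqrt n$. Let $\mathbb Q$ be the law with the same side information and independent uniform values $b$. Put $\omega=e^{2\pi\sqrt{-1}/r}$. Expanding (B.2) in characters and using Parseval's identity gives, for any tree,
$$1+\chi^2(\mathbb P\|\mathbb Q)=E\sum_k\ \prod_{B:\,k_B\ne0}q_B^2\ \prod_{i=1}^N\Big|E\,\omega^{\sum_xk_{ix}\zeta_x}\Big|^2.\tag{B.3}$$
The outer expectation is over the side information. The sum is over arrays $k\in\mathbb Z_r^{N\times V}$ that sum to zero on each cell.

Each label is uniform. In a nonzero term, therefore, no cell and no row has exactly one nonzero entry. The support of column $x$ splits into its nonempty intersections with cells. Join the samples of each intersection by a path in increasing order, and give its edges color $x$.

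The resulting colored graph determines these intersections. It has minimum degree at least two, so its numbers of vertices and edges satisfy $2\le v\le j$. A given graph is compatible with the cells with probability at most $N^{-j}$. It corresponds to at most $r^{2j}$ arrays, and its product of the $q_B^2$ is at most $(64\gamma^2)^j$.

Put $c_0=64r^2n\gamma^2\le Cc_1^2$. Then
$$\chi^2(\mathbb P\|\mathbb Q)\le\sum_{v=2}^N\binom Nv\sum_{j\ge v}\frac1{j!}\Big(\frac{c_0v^2}{2N}\Big)^j\le2\sum_{v\ge2}\Big(\frac{e^2c_0}2\Big)^v.$$
The last step bounds the inner sum by twice its first term, and uses $\binom Nv\le(eN/v)^v$ and $v!\ge(v/e)^v$.

For small $c_1$, the result is at most $1/25$. Then $\mathbb P_0$ and $\mathbb P_1$ are within $1/5$ in total variation, which contradicts the error bound $2\eta\le1/10$.

**The term $d^{4/5}L^{1/5}$.** Suppose that $R=d^{4/5}L^{1/5}$. Reveal $g$ in every sample and subtract it from the values $b$. Let $O_x$ be the resulting data of leaf $x$, including its side information. Then (B.2) holds with $\xi$ in place of $\zeta$. The laws $\mathbb P_0$ and $\mathbb P_j$ differ only in the dependence between $O_x$ and $O_y$, where $\{x,y\}$ is the $j$-th pair.

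The density of $(\xi_x,\xi_y)$ relative to $\nu_{1/4}\otimes\nu_{1/4}$ is a symmetric Markov kernel. Write it as $\sum_{l=0}^{r-1}\varrho_l\,\phi_l(\xi_x)\phi_l(\xi_y)$, where the $\phi_l$ are orthonormal, $\phi_0=1$ and $|\varrho_l|\le1$.

For $k\in\{0,\dots,r-1\}^N$, let $u_k(O_x)=E[\prod_i\phi_{k_i}(\xi_{ix})\mid O_x]$. The likelihood ratio equals $\sum_k(\prod_i\varrho_{k_i})u_k(O_x)u_k(O_y)$. Hence
$$1+\chi^2(\mathbb P_j\|\mathbb P_0)\le\sum_{k,k'}(E\,u_ku_{k'})^2.\tag{B.4}$$

Given the side information, $u_k$ is a product of independent factors, one for each cell. The factor is one if $k_B=0$. Otherwise it has mean zero, and it vanishes when $|B|=1$.

For $|B|\ge2$ and $k_B\ne0$, apply Bayes' formula to (B.2). The numerator has absolute value at most $q_Br^{|B|-1}$, and the marginal density is at least $1/2$. The second moment of the factor is thus at most
$$2q_B^2r^{2(|B|-1)}\le\vartheta^{|B|-1},\qquad\text{where }\vartheta=128r^2\gamma^2<1.$$

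Let the union of the supports of $k$ and $k'$ have size $s\ge1$, and let $X$ count the cells that meet it at least twice. A cell meeting it in $p\ge1$ points contributes a factor of absolute value at most $\vartheta^{\max\{1,p-1\}}$. Therefore $|E\,u_ku_{k'}|\le E\vartheta^{s-X}$.

We have $X\le s/2$. Also, $X$ is at most the number of these $s$ samples whose index repeats an earlier one. Given the weights and the earlier indices, each repeat has probability at most $s/N$. With $z=\min\{1/\vartheta,N/s\}\ge1$, it follows that $Ez^X\le(1+zs/N)^s\le2^s$. Since $\vartheta^{-X}\le z^X(\vartheta z)^{-s/2}$,
$$(E\,u_ku_{k'})^2\le4^s\max\{\vartheta^2,\vartheta s/N\}^s.$$

At most $\binom Nsr^{2s}$ pairs $(k,k')$ have a union of supports of size $s$. For small $c_1$, (B.4) is therefore at most
$$(1+4r^2\vartheta^2)^N+\sum_{s\ge1}(4er^2\vartheta)^s\le2\exp(CN\gamma^4).$$
By (B.1) and $L\ge\log80$, we obtain $CN\gamma^4\ge L-\log16\ge L/3$. But $N\gamma^4\le Cc_1^5L$, which is a contradiction for small $c_1$. □

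### B.2 Proof of Theorem 4.2

Let $\theta_{xy}$ be the correlation of $h_x$ and $h_y$. It equals $\lambda$ raised to the number of edges between them.

**Lower bound.** Let $\Theta$ have zero diagonal and off-diagonal entries $\theta_{xy}^2$. Its row sums are at most
$$S=2\sum_{j=0}^{\Delta-1}(2\lambda^4)^j\le C(\lambda)\max\{1,(2\lambda^4)^\Delta\}.$$
Use the prior of Appendix B.1 with $r=2$, $\zeta_x=h_x$ and $N=\lfloor D/(16\sqrt S)\rfloor$. For large $d$, we have $N\ge10L$. Light mass at least $1/6$ gives (3.2) with $\beta=1/12$. A valid estimator thus again errs with probability at most $2\eta$ in the modified experiment.

In a nonzero term of (B.3), the support meets each cell and each row in an even set. An even set of leaves can be paired along edge-disjoint paths. The factor of a row is the product of $\theta_{xy}^2$ over such a pairing.

The support in each column can be paired within cells. A specified collection of $p$ disjoint pairs lies within cells with probability at most $N^{-p}$, and the corresponding product of the $q_B^2$ is at most $(64\gamma^2)^p$.

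So (B.3) is at most a sum over supports equipped with one pairing within columns and one within rows. Each column pair has weight $64\gamma^2/N$, and each row pair $\{x,y\}$ has weight $\theta_{xy}^2$. The two pairings decompose the support into disjoint alternating cycles. The cycles with $j\ge2$ column pairs have total weight at most
$$(64\gamma^2)^j\operatorname{tr}\Theta^j\le n(64\gamma^2S)^j\le n4^{-j}.$$
Summing over all sets of cycles gives $1+\chi^2(\mathbb P\|\mathbb Q)\le e^{n/12}$ for every labelling of the leaves.

There are $n!/(6\cdot2^{n-3})\ge e^{n/3}$ labelled trees of the given shape. One of them is returned with $\mathbb Q$-probability at most $e^{-n/3}$. By the Cauchy–Schwarz inequality, the estimator succeeds on that tree with probability at most $e^{-n/8}<1/2$. Hence $N^*\ge cd/\sqrt S$.

**Upper bound.** By (3.2) and the Hahn–Banach theorem, there are matrices $F_x$ with entries bounded by $12$ such that $F_x^TP_{xh_x}=I$. Then $F_x^TP_{xy}F_y=4P_{h_xh_y}$, whose second singular value is $2\theta_{xy}$. Thus $\tau_{xy}\ge c\theta_{xy}$.

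Every leaf has a sibling, so $\tau_0\ge c$. We may take $\tau=c\lambda^{2\Delta}$ and $\epsilon=\min\{1/2,-\log\lambda\}$. Theorem 3.1 gives $N^*\le Cd$ for large $d$. It remains to treat the case in which $(2\lambda^4)^\Delta$ exceeds a large constant.

Return to the notation of Section 3.3, with $\beta=1/12$ and $\kappa=\lambda^\Delta/12$. Take an even $N\sim C_1d/(\lambda^{2\Delta}\sqrt n)$, with $C_1$ large. In the remaining case $N\le d$, and $\beta\ell^2n\ge C$. As $d\to\infty$, both $\gamma$ and $\ell$ tend to positive limits. We may therefore assume that all the events below hold, with total failure probability at most $\eta$.

Use three batches $J_0,J,K$, each of size $N/2$. First run Steps 1 and 2 with $(J_0,J)$ in place of $(J,K)$. Fix $j$, and let $\Gamma$ be the resulting projection on $\mathbb R^{J_0}$. Let $\Pi_x'$ project onto the vectors on $J$ that are constant on the blocks of $h_x$, and let $e_{x1},e_{x2}$ be the normalized indicators of these blocks.

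Let $f_1,f_2$ be an orthonormal basis of the space $\mathcal F$ of vectors on $J_0$ that are functions of the root state. The calculation in (A.7) gives $\|\Pi_xf\|\ge4\kappa\|f\|$ for $f\in\mathcal F$. By (A.4) and Markov's inequality, at least $7/8$ of the leaves in $V_j$ satisfy $\sum_i\|\Pi_x(f_i-\Gamma f_i)\|^2\le4\kappa^2$. For these leaves, Lemma A.3 and (A.3) give
$$\|\Pi_x'\bar M_x\Gamma f\|\ge\gamma\kappa\|f\|\quad\text{for }f\in\mathcal F.$$

Repeat the proof of (A.5) with a further union bound over $2^{|V_j|}\le2^N$ choices of signs. It gives
$$\sup_{u\in\mathcal K\cap\mathbb R^{J_0}}\ \frac1{|V_j|}\sum_{x\in V_j}|e_{xs}^T(M_x-\bar M_x)u|\le\ell,\qquad s=1,2.$$
Take $u=\Gamma f_1$ and $u=\Gamma f_2$. For at least half of the leaves, the four resulting errors sum to at most $8\ell\le\gamma\kappa/2$. Some $x\in V_j$ therefore satisfies $\sigma_2(\Pi_x'M_x\Gamma)\ge\gamma\kappa/2$.

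Now let $y\notin V_j$, and let $f$ be a unit vector on $J$ that is constant on the blocks of $h_y$. As in (A.7), $\|\Pi_x'f\|\ge\lambda^{2\Delta}/3$. The rank of $\Gamma$ stays bounded as $d\to\infty$. The permutation argument at the end of Lemma A.6, applied on $J$, shows that $\|\Gamma M_x(f-\Pi_x'f)\|\to0$ in probability, uniformly over $x$, $y$ and $f$. For the leaf $x$ found above, it follows that
$$\|\Gamma M_xf\|\ge\rho:=\gamma\kappa\lambda^{2\Delta}/7.$$

The algorithm need not identify this leaf. It forms $W'=\sum_{x\in V_j}(M_x\Gamma M_x)_{JJ}$, which satisfies
$$0\preceq W'\preceq nI,\qquad W'_{ii}\le n\mu,\qquad f^TW'f\ge\rho^2.$$
Let $\Gamma_j'$ be its spectral projection for the eigenvalues above $\rho^2/2$. Then $(\Gamma_j')_{ii}\le2n\mu/\rho^2$ and $\|\Gamma_j'f\|^2\ge\rho^2/(2n)$. So $\Gamma_j'$ is $\ell'$-informative with $\ell'=\ell\rho^2/(2n)$, which stays bounded away from zero as $d\to\infty$.

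Finally, draw new matchings on $J\cup K$ and run Steps 3 and 4 with $\Gamma_1',\Gamma_2'$. For large $d$, condition (A.2) holds with $\ell'$, so Lemma A.6 shows that the output is $T$. The number of samples used is $3N/2\le Cd(2\lambda^4)^{-\Delta/2}$. □
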